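# Necessary and Sufficient Criteria for Concise and Predictive (Conceptual) Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Reinke showed that the agglomerative algorithm optimizes every monotone objective for conceptual clustering when the number of clusters is unrestricted. They also showed that bounding this number can make the problem NP-hard, and they left open the problem of clustering a distribution from random examples. We give a criterion that applies to every description language in their framework. An efficient algorithm can match the best $k$ clusters using polynomially many in $k$, under every monotone objective, exactly when two combinatorial parameters of the language, its *breadth* and its *rank* $\rho$, are finite. The same condition characterizes efficient predictive clustering. Up to logarithmic factors, $k^\rho$ clusters are then necessary and sufficient, so the optimal exponent is always an integer. For disjoint clusters we also determine the trade-off between time and the number of clusters, and classify the problem in which no extra clusters are allowed.

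**Keywords:** Conceptual Clustering, Predictive Clustering, Analysis of Algorithms.

## 1 Introduction

A *conceptual clustering* summarizes a set of observations by a list of descriptions in some language (Michalski & Stepp, 1983). Such a summary is useful when it is short and when it applies to observations not yet seen.

Pitt and Reinke (1988) gave a general framework for this problem, with the goal of identifying exactly which clustering problems are solvable in polynomial time. They proved that the agglomerative algorithm finds an optimal clustering under mild monotonicity conditions. That optimum may have one cluster for each observation, however, and they showed that finding the best clustering with at most $k$ clusters can be NP-hard. They ended by proposing *predictive clustering*, in the style of Valiant (1984), and suggested that it is considerably harder.

Later work has treated particular objectives. Mishra, Oblinger, and Pitt (2001) and Mishra, Ron, and Swaminathan (2004) gave sampling algorithms for conjunctive clusters. Ekin, Hammer, and Kogan (2000) and Stadtländer, Horváth, and Wrobel (2021) studied well-separated hypotheses consistent with labeled examples. When the only requirement is to cover the data by $k$ sets, kernels or fixed-parameter algorithms are known under bounded dimension or excluded patterns (Langerman & Morin, 2005; Fabiański, Pilipczuk, Siebertz, & Toruńczyk, 2019; Guillemot, 2023; Cheng, Mock, & Rossmanith, 2026). To our knowledge, no necessary and sufficient criterion has been given for Pitt and Reinke's framework.

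We keep the generality of their theorem, in which one algorithm serves every monotone objective, and ask how many clusters an efficient algorithm needs in order to do as well as the best $k$. Either no polynomial in $k$ suffices, or the answer is $k^{\rho}$ up to logarithmic factors, for an integer $\rho$ that can be read off the language. Predictive clustering is efficient in precisely the second case. For algorithms that form clusters by merging examples, $\rho$ is also the exponent of the sample size, although about $k$ examples suffice with unlimited time. (Blanc, Koch, Strassle, and Tan (2025) obtained gaps of this kind in supervised learning for specially constructed classes.)

Our parameters have precedents. Breadth is a form of the co-matching index, and the Helly-type argument in Lemma 4.2(b) is that of Fabiański et al. Rank, and the induction on rank and degree, are finite analogues of ideas of Morley (1965). Other borrowed techniques are credited where they are used.

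Section 2 defines the problems. Section 3 motivates the criterion with an example and states the main theorem. Section 4 proves that the criterion is sufficient, and Section 5 that it is necessary. Section 6 gives finer results for disjoint clusters.

## 2 Definitions

We recall the framework, using monomials as a running example. For each $n$ there is a countable domain $X_n$ and a set of statements, called *clusters*, each covering a subset of $X_n$. The notations $x\in c$ and $c\subseteq c'$ refer to the sets covered.

A *clustering* is a finite set of clusters. It is a *prime* clustering of $S$ if it covers $S$ and no proper subset of it does. We say that $C$ is a *specialization* of $C'$ if each cluster of $C$ is contained in a cluster of $C'$.

Pitt and Reinke's properties $P_1$–$P_6$ give the following, with all operations computable in polynomial time.

- Membership of a point in a cluster can be tested.
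- Each finite nonempty $A\subseteq X_n$ has a *maximally specific cover* (MSC) $[A]$. This cluster covers $A$ and is contained in every cluster that covers $A$. Merging $[A]$ and $[B]$ gives $[A\cup B]$.
- There is a distance $d(c,c')\ge0$, which we take to be symmetric, that does not increase when either cluster grows. $D(C)$ is the least distance between two clusters of $C$. On clusterings with one cluster, $D$ is any function that does not increase when the cluster grows.
- The *tightness* $T$ satisfies $T(C)\ge T(C')$ whenever $C$ is a specialization of $C'$.
- The *goodness* $G(C)$ is a nondecreasing function of $T(C)$ and $D(C)$.

For monomials, $X_n=\{0,1\}^n$, the MSC is the conjunction of the literals common to $A$, and $d$ counts the attributes on which two monomials conflict.

**Definition 2.1** *A* language *consists of the domains, the clusters, the distance, and polynomial time computable thresholds $r=r_n\ge0$. An* objective *is a pair $(T,G)$ as above. A clustering is* admissible *if every two of its clusters have distance at least $r$. A* $k$-clustering *of $S$ is an admissible prime clustering of $S$ with at most $k$ clusters.*

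The threshold specifies how far apart clusters must be to be of interest. With $r=0$ there is no restriction, and clusters may overlap.

**Definition 2.2** *In the* concise clustering problem *we are given a finite nonempty $S\subseteq X_n$ and $k\ge2$. We must output an admissible prime clustering of $S$ that is at least as good as every $k$-clustering of $S$. An algorithm* uses $N(k)$ clusters *if its output has at most that many, whatever $n$ and $S$ are.*

For prediction, we need to say when a cluster accounts for a new point.

**Definition 2.3** *A cluster $c$* claims *$x$ if $x\in c$ or $d([\{x\}],c)<r$. A finite set claims the points claimed by its MSC, and the empty set claims nothing. A clustering claims the points claimed by its clusters.*

A larger cluster claims everything that a smaller one does. When $r=0$, claiming is the same as covering. We will also obtain covering guarantees when $r>0$.

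**Definition 2.4** *In the* predictive clustering problem *we are given $k$, $\varepsilon$, $\beta$, and independent examples from an unknown distribution on $X_n$. A* target *is an admissible clustering with at most $k$ clusters that covers the support and has no cluster of probability greater than $1-\varepsilon$. For each target, with probability at least $1-\beta$, the output must be admissible, be at least as good as the target, and claim a set of probability at least $1-\varepsilon$.*

The last condition on targets excludes those that a sample could mistake for a single cluster.

An algorithm is designed for one language and must work for every objective, which it accesses by evaluating $T$ and $G$. We count each evaluation, and each operation of the language, as one step. An algorithm is *efficient* if its number of steps is polynomial in $k$ and $|S|$, or in $k$, $1/\varepsilon$, and $1/\beta$. The agglomerative algorithm is of this kind. Our efficient algorithms also run in ordinary polynomial time, with $n$ included among the parameters. Section 5.2 gives lower bounds in that ordinary sense.

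Randomized algorithms for the concise problem must succeed with probability at least $2/3$. Implied constants may depend on the language, and $\tilde O$ hides powers of $\log(k/\varepsilon\beta)$.

## 3 A Class of Description Languages

### 3.1 An Example

Let $w$ be a power of two. The Hadamard code consists of $w$ binary words of length $w$, any two of which differ in $w/2$ positions. Let $S$ be the $w^2$ concatenations of two such words, so that $n=2w$, and let $r=n/4$.

Fixing the first word selects a *row* of $S$, described by a monomial with $w$ literals. The rows form an admissible clustering. We may also break any $q$ rows into single points, obtaining an admissible clustering with at most $(q+1)w$ clusters.

An objective may reward one particular choice of $q$ rows, and this choice may be hard to find. An algorithm can protect itself by breaking up all the rows, but it then uses $w^2$ clusters where little more than $w$ would do. Each further level of nesting costs another factor of $w$.

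### 3.2 Properties

The example suggests limiting the depth to which clusters can be nested with wide branching. We must also exclude large sets from which any point can be split off at the cost of one cluster.

**Definition 3.1** *Finite nonempty sets $A$ and $B$ are* separated *if $d([A],[B])\ge r$ and neither MSC covers a point of the other set. A* separated partition *is one whose blocks are pairwise separated.*

Nonempty subsets of separated sets are separated, and neither of two separated sets claims a point of the other. Thus the MSCs of the blocks of a separated partition of $S$ form an admissible prime clustering. Within $S$, each of these clusters claims exactly its own block.

**Definition 3.2** *A* star *is a finite nonempty set $Z$ in which no $z$ is claimed by $Z-\{z\}$. The* breadth *of a language is the supremum of the sizes of its stars, over all $n$.*

In a star with at least two points, $\{z\}$ is separated from $Z-\{z\}$. The only condition to check is that $[\{z\}]$ covers no other point $z'$, and this holds because $[\{z\}]\subseteq[Z-\{z'\}]$.

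**Definition 3.3** *A* $(w,0)$-tree *is a set with one point. A* $(w,h+1)$-tree *is a union of $w$ pairwise separated $(w,h)$-trees, called its children. The* rank *of a language is the supremum of those $h$ such that, for every $w$, some $X_n$ contains a $(w,h)$-tree.*

We can now state the main result.

**Theorem 3.4** *For any language, the following are equivalent.*

1. *The breadth and the rank are finite.*
2. *Some efficient algorithm solves the concise clustering problem using $k^{O(1)}$ clusters.*
3. *Some efficient algorithm solves the predictive clustering problem.*

*If these conditions hold and the rank is $\rho$, both problems can be solved efficiently with $O(k^\rho\log k)$ clusters. If also $\rho\ge1$, every efficient algorithm for either problem needs $\Omega(k^\rho/\log^{\rho-1}k)$ clusters. For the predictive problem this holds already with $\varepsilon=1/8$ and $\beta=1/3$.*

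The theorem follows from Theorems 4.1, 4.5, and 5.1.

### 3.3 Example Languages

**Monomials.** With $r=\delta n$ for fixed $0<\delta\le1$, the breadth is at most $\max(2,1/\delta)$ and the rank is exactly $\lfloor 1/(2\delta)\rfloor$.

To bound the breadth, note that each point of a star differs from all the others on at least $\delta n$ attributes. If the star has three or more points, these sets of attributes are disjoint.

To bound the rank from below, concatenate $h$ Hadamard words. This gives a $(w,h)$-tree whenever $\delta\le1/(2h)$.

For the upper bound, let a tree $A$ have children $A_1,\dots,A_w$. Let $e_i$ count the attributes that are constant on $A_i$ but not on $A$. An attribute counted for $b$ children contributes to the distances of at most $b^2/4\le bw/4$ pairs. Hence
$$\binom w2\delta n\le\frac w4\sum_i e_i,$$
and some $e_i$ is at least $2\delta n(1-1/w)$. Descending $h$ times through such children gives $2\delta h(1-1/w)\le1$. Now let $w$ grow.

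If instead $r=o(n)$, the indicator vectors of disjoint sets of $\lfloor r\rfloor+1$ attributes form arbitrarily large stars.

**Geometric.** Boxes in $[0,1]^n$, with $\ell_1$ distance and $r=\delta n$, also have finite breadth and rank $\lfloor1/(2\delta)\rfloor$. The proof is the same, with attributes replaced by the tests $x_i\ge\theta$ and counting replaced by length in $\theta$.

Affine subspaces of $\mathbb Q^e$, with $r=0$, have breadth $e+1$ and rank $e$. Here stars are the affinely independent sets, each child of a tree spans a proper subspace of its parent, and a grid is a tree of depth $e$.

Intervals on the line have infinite rank for any threshold, as widely spaced points show. So do rectangles in the plane. Convex hulls in the unit ball of unbounded dimension have infinite breadth for Euclidean distance and $r\le1$, since the unit coordinate vectors form a star.

## 4 The Seeded Agglomerative Algorithm

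### 4.1 Algorithm B

In this section the language has finite breadth $s$ and finite rank $\rho$. Fix $w\ge2$ such that there is no $(w,\rho+1)$-tree, and put
$$a=2s(w+1),\qquad K_h(k)=a^{w(h+1)}k^h.$$

Call $U\subseteq S$ *$k$-safe in $S$* if every admissible clustering with at most $k$ clusters that covers $S$ has a cluster containing $U$. Call $U$ *closed in $S$* if it claims no point of $S-U$.

The algorithm first covers $S$ by a few safe sets, without looking at the objective. It then uses these as seeds for agglomeration.

> **Algorithm B**
>
> 1. Let $K=K_\rho(k)$ and $t=\lceil4K\ln|S|\rceil+1$. Give each point of $S$ weight 1.
> 2. For $j=1,\dots,t$, find a closed $k$-safe set $U_j$ with at least $1/K$ of the total weight, and halve the weights of its points.
> 3. Select $O(K\log K)$ of the sets $U_j$ that cover $S$. Their MSCs are the seeds.
> 4. Starting from the seeds, alternately discard clusters until the clustering is prime, and merge two closest clusters. Stop when one cluster remains.
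> 5. Output the best admissible prime clustering encountered in step 4.

**Theorem 4.1** *Algorithm B can be implemented deterministically and efficiently, and it solves the concise clustering problem using $O(k^\rho\log k)$ clusters.*

The proof uses three lemmas, of which the second is the main one.

**Lemma 4.2** *For any finite nonempty $S$:*

*(a) If an admissible clustering covers $S$, then $c\cap S$ is closed for each of its clusters $c$.*

*(b) The intersection of a nonempty family of closed sets is closed, and equals the intersection of at most $s$ members of the family.*

*(c) There are at most $|S|^s$ nonempty closed sets, and they can be listed efficiently.*

**Lemma 4.3** *Let $k\ge1$ and $0\le h\le\rho$, and suppose that $S$ contains no $(w,h+1)$-tree. Given positive weights on $S$, we can efficiently find a closed $k$-safe set with at least $1/K_h(k)$ of the total weight.*

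**Lemma 4.4** *Let $C^*$ be an admissible clustering that covers $S$. Suppose that either $C^*$ has one cluster or none of its clusters covers $S$. If the seeds cover $S$ and form a specialization of $C^*$, then steps 4 and 5 output a clustering at least as good as $C^*$.*

We first deduce the theorem, and then prove the lemmas.

**Proof of Theorem 4.1:** Lemma 4.3 implements step 2. Each round multiplies the total weight by at most $1-1/(2K)$. For $x\in S$, let $J_x=\{j:x\in U_j\}$. Comparing the final weight of $x$ with the final total gives
$$2^{-|J_x|}\le |S|e^{-t/(2K)}\le e^{-t/(4K)},$$
so $|J_x|\ge t/(4K)$.

The family $\{J_x\}$ has VC dimension at most $s$. Indeed, if $s+1$ indices were shattered, then omitting any one of the corresponding sets $U_j$ would enlarge their intersection, contrary to Lemma 4.2(b).

We now use the $\varepsilon$-net theorem. For a family of bounded VC dimension whose members each contain at least a $1/R$ fraction of the ground set, some $O(R\log R)$ elements meet every member (Haussler & Welzl, 1987). They can be found deterministically in polynomial time (Matoušek, 1995). Taking $R=4K$ implements step 3.

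Since the sets $U_j$ are safe, the seeds form a specialization of every $k$-clustering. Such a clustering is prime, so Lemma 4.4 applies to it. Step 4 never increases the number of clusters. □

**Proof of Lemma 4.2:** (a) A point $x\in S-c$ lies in another cluster $c'$, so $d([\{x\}],c)\ge d(c',c)\ge r$. Thus $c$ does not claim $x$, and neither does $c\cap S$.

(b) A point outside the intersection is outside some member of the family. That member does not claim it, so the intersection does not. Next, take a minimal nonempty subfamily $B_1,\dots,B_j$ with the same intersection. If $j\ge2$, then for each $i$ some point $x_i$ lies in every $B_l$ except $B_i$. These points are distinct and form a star, so $j\le s$.

(c) The least closed superset of $U$, its *closure*, is found by repeatedly adding claimed points. Let $U$ be minimal with a given nonempty closure. No $z\in U$ is claimed by $U-\{z\}$, so $U$ is a star. It therefore suffices to list the closures of the sets of size at most $s$. □

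**Proof of Lemma 4.3:** Write $\omega$ for weight. For nonempty $A\subseteq S$, let the *height* $i(A)$ be the largest $i$ such that $A$ contains a $(w,i)$-tree. Let the *degree* $g(A)$ be the largest number of pairwise separated $(w,i(A))$-trees in $A$. Then $i(A)\le h$ and $1\le g(A)<w$. Both are computed by examining subsets of constant size. Put
$$\phi(A)=a^{w\,i(A)+g(A)}\,k^{i(A)},$$
so that $a\le\phi(A)\le K_h(k)$.

A *piece* of $A$ is a nonempty set of the form
$$(A\cap B_1)-(B_2\cup\dots\cup B_w),$$
where each $B_l$ is closed in $S$ and may be empty. By Lemma 4.2(c), the pieces can be listed efficiently.

Start with $A=S$. While some piece $E$ has $\phi(E)<\phi(A)$ and $\omega(E)/\phi(E)\ge\omega(A)/\phi(A)$, replace $A$ by $E$. There are at most $w(h+1)$ replacements. The ratio $\omega/\phi$ never decreases, so the final $A$ has $\omega(A)\ge a\,\omega(S)/K_h(k)$. Because the process has stopped, every piece $E$ of $A$ satisfies
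$$\omega(E)\le\frac{\omega(A)}{ak}\quad\text{if } i(E)<i(A),\tag{1}$$
$$\omega(E)\le\frac{\omega(A)}{a}\quad\text{if } i(E)<i(A)\text{ or }g(E)<g(A).\tag{2}$$

Call a closed set $B$ *heavy* if $\omega(A-B)\le\omega(A)/(2s)$. The set $S$ is heavy. We output the intersection $U$ of all heavy sets. By Lemma 4.2(b), $U$ is closed and is the intersection of at most $s$ heavy sets. Hence
$$\omega(U)\ge\omega(A)/2\ge\omega(S)/K_h(k).$$

It remains to show that $U$ is safe. Take an admissible clustering with at most $k$ clusters that covers $S$. We delete its clusters one at a time, keeping track of the weight in $A$ that becomes uncovered.

*Case 1: At least $w$ clusters remain.* Choose any $w$ of them, $c_1,\dots,c_w$. Let $E_l$ consist of the points of $A$ that lie in $c_l$ and in none of the other $w-1$. By Lemma 4.2(a), each $E_l$ is empty or a piece. The nonempty ones are pairwise separated, since $[E_l]\subseteq c_l$. If all $w$ had height $i(A)$, then $A$ would contain a $(w,i(A)+1)$-tree. So some $E_l$ is empty or has smaller height. Delete $c_l$. Only points of $E_l$ can become uncovered, and by (1) they weigh at most $\omega(A)/(ak)$.

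*Case 2: At least two, but fewer than $w$, clusters remain.* Choose two, and define $E_1,E_2$ in the same way. If both are nonempty, they are separated pieces. They cannot both have the height and degree of $A$, since $A$ would then contain $2g(A)$ pairwise separated $(w,i(A))$-trees. By (2), one of the two clusters can be deleted at a loss of at most $\omega(A)/a$.

Case 1 occurs at most $k$ times and Case 2 at most $w$ times. The total loss is therefore at most $(1+w)\omega(A)/a=\omega(A)/(2s)$. If $c$ is the last cluster remaining, then $c\cap S$ is heavy, and so $U\subseteq c$. □

**Proof of Lemma 4.4:** This is Pitt and Reinke's argument, begun at the seeds. Let $C$ be the last prime clustering in step 4 that is a specialization of $C^*$. Then $T(C)\ge T(C^*)$.

If $C$ has one cluster, then a cluster of $C^*$ covers $S$. So $C^*$ also has one cluster, and $D(C)\ge D(C^*)$.

Otherwise, let $c,c'$ be the next pair merged, and choose clusters $b\supseteq c$ and $b'\supseteq c'$ of $C^*$. If $b=b'$, the next prime clustering would still be a specialization. Hence $b\ne b'$, and
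$$D(C)=d(c,c')\ge d(b,b')\ge D(C^*)\ge r.$$
In both cases $C$ is admissible and $G(C)\ge G(C^*)$. □

### 4.2 Predictive Properties of Algorithm B

**Theorem 4.5** *Algorithm B, applied to $\tilde O(k^\rho/\varepsilon)$ examples, solves the predictive clustering problem.*

**Lemma 4.6** *Draw $m$ examples, and let $\ell=2sN(\lfloor\log_2m\rfloor+1)$. Suppose that*
$$m\ge\ell+\frac{\ell\ln m+\ln(2/\beta)}{\varepsilon}.$$
*Then, with probability at least $1-\beta/2$, every clustering with at most $N$ clusters that covers the examples claims a set of probability at least $1-\varepsilon$.*

**Proof of Theorem 4.5:** Fix a target. The seeds form a specialization of it. The probability that one of its clusters covers the whole sample is at most $k(1-\varepsilon)^m$, which is at most $\beta/2$ once $m\ge\ln(2k/\beta)/\varepsilon$. Apply Lemma 4.4, and then Lemma 4.6 with $N=O(k^\rho\log k)$. □

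**Proof of Lemma 4.6:** We combine a sampling argument (cf. Gärtner & Welzl, 2001) with sample compression (Littlestone & Warmuth, 1986).

Draw $2s+1$ points independently and uniformly from a finite set $A$. The draws that are not claimed by the other $2s$ are distinct points and, if there are any, form a star. So there are at most $s$ of them. By symmetry, the last draw is unclaimed by the others with probability less than $1/2$. Hence some $2s$-tuple from $A$ claims at least half of $A$. Repeating this on the unclaimed points, we find $\lfloor\log_2|A|\rfloor+1$ or fewer tuples that together claim $A$.

Do this for the examples in each cluster. After padding with repeated tuples, we have a sequence of $\ell$ sample indices. The region claimed by its tuples contains every example, and it lies within the region claimed by the clustering.

For a fixed sequence of indices, the chance that this region has probability below $1-\varepsilon$ and yet contains all the other examples is at most $(1-\varepsilon)^{m-\ell}$. There are $m^\ell$ sequences, and the union bound completes the proof. □

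Lemma 4.6 has two further consequences. First, it does not use admissibility, so we may apply it with threshold zero. If stars in $X_n$ at threshold zero have at most $s_0$ points, then with $\tilde O(s_0k^\rho\log^2(2s_0)/\varepsilon)$ examples the output actually *covers* probability $1-\varepsilon$. For monomials and boxes $s_0\le2n$, because each point of such a star is the unique maximum or minimum in some coordinate.

Second, $\tilde O(k/\varepsilon)$ examples suffice if time is unlimited. We try every partition of the sample into at most $k$ parts as a set of seeds, and keep the best result.

## 5 Necessity of the Properties

### 5.1 Objectives Given by Evaluation

The next theorem needs no complexity assumption. It allows unlimited computation, unlimited examples, and full knowledge of the language. Throughout this section, $\varepsilon=1/8$ and $\beta=1/3$.

**Theorem 5.1** *Let $h\ge1$, and suppose that the rank is at least $h$ or the breadth is infinite. Let $u$ be an integer with $1\le u\le k/(6h)$. Any randomized algorithm for either problem that makes fewer than $2^{k/(2hu)-3}$ evaluations of $T$ needs more than $\lfloor k/2\rfloor u^{h-1}/4$ clusters. This holds already for sets, or supports, of at most $k^h$ points. If a predictive algorithm outputs only MSCs of sets of examples, the same bound holds for its number of examples.*

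On these instances an efficient algorithm makes $k^{O(1)}$ evaluations. We may therefore take $u=\Theta(k/\log k)$, and the algorithm needs $\Omega(k^h/\log^{h-1}k)$ clusters. If the rank or the breadth is infinite, this holds for every $h$. Theorem 5.1 thus completes the proof of Theorem 3.4.

Call $S$ *$(k,q)$-fragile* if any $q$ or fewer of its points can be made singleton blocks of a separated partition of $S$ with at most $k$ blocks.

**Lemma 5.2** *Let $S$ be $(k,q+1)$-fragile, with $q\ge1$ and $|S|=m\ge2$. On $S$, or on a suitable distribution over $S$, an algorithm making fewer than $2^{q-1}$ evaluations needs more than $m/4$ clusters. If it outputs only MSCs of sets of examples, it needs more than $m/4$ examples.*

**Proof of Theorem 5.1:** Let $q+1=\lfloor k/(2hu)\rfloor$. If the rank is at least $h$, prune a $(k,h)$-tree so that the root has $\lfloor k/2\rfloor$ children and every other internal node has $u$. Let $S$ be its $\lfloor k/2\rfloor u^{h-1}$ points.

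Given $q+1$ points, start with the children of the root, and repeatedly replace any block containing a given point by its children. The result is a separated partition with at most $k/2+(q+1)(h-1)u\le k$ blocks. So $S$ is $(k,q+1)$-fragile.

If the breadth is infinite, use a star of the same size, which is $(k,k-1)$-fragile. In either case, apply Lemma 5.2. □

**Proof of Lemma 5.2:** For the predictive problem, fix $z_0\in S$. An example is $z_0$ with probability $1/2$, and is uniform on $S$ otherwise. In either problem, a successful output leaves at most $m/4$ points of $S$ unclaimed.

For a clustering $C$, let $W(C)$ consist of the points of $S$ not claimed by any cluster of $C$ that claims two or more points of $S$. Specializing $C$ can only enlarge $W(C)$. Each claimed point of $W(C)$ is the only point of $S$ claimed by some cluster. This gives the following.

$(*)$ If $|W(C)|>m/2$ and $C$ leaves at most $m/4$ points unclaimed, then $C$ has more than $m/4$ clusters. If its clusters are MSCs of sets of examples, then there are more than $m/4$ distinct examples.

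Let $H$ consist of $q$ independent uniform points of $S$. Define
$$T_H(C)=\begin{cases}1&\text{if }|W(C)|>m/2\text{ or }H\subseteq W(C),\\0&\text{otherwise,}\end{cases}$$
and let goodness equal tightness. This is a monotone objective. By fragility, some separated partition with at most $k$ blocks has the points of $H\cup\{z_0\}$ as singletons. Its MSCs form a $k$-clustering of goodness 1. None of them has probability above $3/4$, so they also form a target. A successful output therefore has $T_H=1$.

Let $T_0(C)$ be 1 if $|W(C)|>m/2$, and 0 otherwise. For any fixed $C$, the probability that $T_H(C)\ne T_0(C)$ is at most $2^{-q}$.

Fix the algorithm's coins and examples, which are independent of $H$, and run it with $T_0$. It evaluates or outputs at most $2^{q-1}$ clusterings. With probability at least $1/2$, $T_H$ agrees with $T_0$ on all of them, and then the run with $T_H$ is identical.

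The run with $T_H$ succeeds with probability at least $2/3$. So some successful run has an output with $T_0=T_H=1$, and $(*)$ applies to it. □

### 5.2 Objectives Given as Programs

One might hope to do better by inspecting the definition of $T$, or by spending time polynomial in $n$. This does not improve the exponent when the relevant trees or stars can be constructed efficiently, as they can in all the examples of Section 3.3.

**Theorem 5.3** *Let $h\ge1$ and $0<\eta<1$. Suppose that a $(w,h)$-tree, or a star with $w^h$ points, can be constructed in time polynomial in $w$, with $n$ polynomial in $w$. Unless $NP=RP$, no randomized polynomial time algorithm solves either problem with $O(k^{h-\eta})$ clusters, even when it is given a polynomial time program for $T$.*

**Proof:** We replace the hidden set $H$ by an encoding of a satisfying assignment. This use of a disperser to obtain a polynomial gap follows Umans (1999).

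Let $\psi$ be a boolean formula with $v\ge10$ variables. Put $q=2v^2$, $m=w^h$, and $k=h(q+1)w$. Choose $w$ to be a power of two, polynomial in $v$, so large that the algorithm's bound on the number of clusters is at most $m/4$. Construct the tree or star $S$. As above, it is $(k,q+1)$-fragile. Define $W(C)$ and the distribution as in Lemma 5.2.

Choose a random map $f(y,j)$ into $S$, where $y$ is a binary string of length between 1 and $v$, and $1\le j\le2v$. We require its values to be uniform and $2vm$-wise independent. A random polynomial over a large enough field of characteristic two, with its output truncated, gives such a map with a description of polynomial size.

Say that $y$ *survives* in $W\subseteq S$ if $f(y',j)\in W$ for every nonempty prefix $y'$ of $y$ and every $j$. Let $T(C)=1$ if either

- at least $m$ strings of some one length survive in $W(C)$, or
- a satisfying assignment of $\psi$ survives in $W(C)$.

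Otherwise let $T(C)=0$, and let goodness equal tightness. This objective is monotone. It is computed in polynomial time by extending the surviving strings one bit at a time, stopping if their number reaches $m$.

Suppose that $\psi$ is satisfiable. The prefixes of a satisfying assignment determine at most $q$ points of $S$. Making these points and $z_0$ singletons gives a $k$-clustering, and a target, of goodness 1.

Suppose that $\psi$ is unsatisfiable. For a fixed $W$ with $|W|\le m/2$, any $m$ fixed distinct strings all survive with probability at most $2^{-2vm}$. So the probability that $m$ strings of one length survive in some such $W$ is at most
$$2^m\cdot v\,2^{vm}\cdot2^{-2vm}<1/10.$$
Outside this event, $T(C)=1$ implies $|W(C)|>m/2$.

Run the algorithm, and accept if its output has $T=1$, has at most $m/4$ clusters, and claims at least $3m/4$ points of $S$. A satisfiable formula is accepted with probability at least $2/3$. By $(*)$, an unsatisfiable one is accepted with probability less than $1/10$. Hence $NP\subseteq BPP$, which implies $NP=RP$. □

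## 6 Variants for Disjoint Clusters

Call a language *disjoint* if clusters with a common point always have distance less than $r$. Monomials and boxes are disjoint for every positive threshold. In a disjoint language, an admissible clustering that covers $S$ induces a separated partition of $S$.

### 6.1 Trading Time for Clusters

For these languages, Theorem 5.1 is nearly tight for every value of $u$.

**Theorem 6.1** *Let a disjoint language have finite breadth and finite rank $\rho\ge1$. For every integer $1\le u\le k$, the concise problem can be solved with $O(ku^{\rho-1})$ clusters in $2^{O((k/u)\log^2k)}|S|^{O(1)}$ steps. The same algorithm solves the predictive problem from $\tilde O(ku^{\rho-1}/\varepsilon)$ examples.*

**Proof:** Fix a $k$-clustering, or a target, $C^*$. Lemma 4.3 with unit weights has the following consequence. In a set with no $(w,h+1)$-tree and more than $K_h(j)$ points, we can efficiently find a $j$-safe pair of points.

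We maintain a partition of $S$ into groups, initially singletons, each with a representative. To *join* two representatives is to unite their groups and keep only one of the two as representative. Since the clusters of $C^*$ are disjoint, each group stays within one cluster as long as we join only representatives that share a cluster.

While there are more than $K_\rho(k)$ representatives, join a pair that is $k$-safe among them. Let $R$ be the resulting set of $O(k^\rho)$ representatives. The number $M$ of nonempty closed sets in $R$ is $k^{O(1)}$. Call the nonempty sets $c\cap R$, for $c\in C^*$, the *blocks*. They are closed and pairwise separated.

We claim that there is a family $F$ of at most $w+\lceil(k/u)\ln(2M)\rceil$ blocks such that:

- (a) every block containing a $(w,\rho)$-tree is in $F$;
- (b) every closed set that meets more than $u$ blocks meets a member of $F$.

Condition (a) concerns fewer than $w$ blocks. For (b), choose $\lceil(k/u)\ln(2M)\rceil$ blocks independently and uniformly. Each closed set in question is missed with probability at most $1/(2M)$, so some choice misses none.

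The algorithm tries every family $F$ of at most this many disjoint closed sets, each time starting again from $R$. There are $2^{O((k/u)\log^2k)}$ families. It first joins all the representatives within each member of $F$. It then considers in turn each closed $B\subseteq R$ that avoids $\bigcup F$ and contains no $(w,\rho)$-tree. While $B$ contains more than $K_{\rho-1}(u)$ current representatives, it joins a pair that is $u$-safe among them.

Suppose that $F$ is the family of the claim. By (b), each such $B$ is covered by at most $u$ clusters of $C^*$, so every join is within a cluster. By (a), each block outside $F$ is one of the sets $B$. Hence at most $kK_{\rho-1}(u)$ groups remain, and their MSCs form a specialization of $C^*$.

Run steps 4 and 5 of Algorithm B from every outcome with at most this many groups, and output the best result. Lemmas 4.4 and 4.6 apply as before. □

Thus, for $\rho\ge2$ and any fixed $0<\alpha<1$, the number of evaluations needed to achieve $k^{1+\alpha(\rho-1)}$ clusters is $\exp(k^{1-\alpha+o(1)})$. This is so for every disjoint language of finite breadth and rank $\rho$.

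### 6.2 Allowing No Extra Clusters

We finally return to the problem of finding a best $k$-clustering. Three more patterns are needed.

- A *matching* is a family of pairwise separated two-point sets, each consisting of two separated points.
- A *ladder* is a sequence of points in which every nonempty proper initial segment is separated from the rest.
- A *cube* is a set in which every nonempty proper subset is separated from its complement.

**Theorem 6.2** *In a disjoint language, a best $k$-clustering can be found for every objective*

*(a) in $(k|S|)^{O(1)}$ steps iff stars and matchings have bounded size;*

*(b) in $f(k)|S|^{O(1)}$ steps, for some function $f$, iff stars and ladders have bounded size;*

*(c) in polynomially many steps for each fixed $k$ iff cubes have bounded size.*

*In each positive case, all separated partitions with at most $k$ blocks can be listed within the stated bound. Hence any efficiently computable measure on them, such as density or average similarity, can also be optimized.*

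**Proof:** We first reduce the problem to counting. Replacing each cluster $c$ of a $k$-clustering by $[c\cap S]$ does not decrease goodness, so it suffices to list separated partitions. We do this by adding one point at a time, trying each of the at most $k$ extensions of every partition found so far. The cost is polynomial in $k$, $|S|$, and the longest list.

Conversely, suppose that $S$ has $M$ separated partitions with exactly $k$ blocks. Choose one, $P$, at random. Let $\pi(C)$ be the finest partition of $S$ that keeps together the points covered by any one cluster of $C$. Let tightness and goodness be 1 if $\pi(C)$ equals $P$ or has more than $k$ blocks, and 0 otherwise.

This objective is monotone, and a best $k$-clustering must have $\pi(C)=P$. On any given $C$, it differs from the test "$\pi(C)$ has more than $k$ blocks" for at most one $P$. As in Lemma 5.2, an algorithm making $Q$ evaluations therefore succeeds with probability at most $(Q+1)/M$.

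(a) A matching with $2t$ pairs has at least $\binom{2t}{t}$ separated partitions with $3t$ blocks. A star with $2t\ge4$ points has at least as many with $t+1$ blocks.

Suppose instead that stars have at most $s$ points and matchings at most $t$ pairs. In a separated partition, at most $t$ blocks contain two separated points, and these blocks are closed. They determine the partition, since two of the remaining points share a block exactly when they are not separated. Lemma 4.2 uses only finite breadth, so there are at most $(|S|^s+1)^t$ partitions.

(b) A star or ladder with $m>k$ points has at least $\binom{m-1}{k-1}$ separated partitions with $k$ blocks. This exceeds any bound $f(k)m^{O(1)}$.

Suppose instead that both patterns are bounded. Call two points equivalent if no separated partition with at most $k$ blocks splits them, and let $Y_1$ contain one point from each class. There are at most $k^{|Y_1|}$ partitions, so it suffices to bound $|Y_1|$ in terms of $k$.

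While $|Y_i|\ge2$, choose such a partition $P_i$ that splits $Y_i$. Let $Y_{i+1}$ be the largest resulting part, and choose $z_i\in Y_i-Y_{i+1}$. This continues for at least $\log_k|Y_1|$ steps. Number the blocks of $P_i$ so that block 1 contains $Y_{i+1}$. Color each pair $j<i$ by the number of the block of $P_i$ that contains $z_j$.

If $Y_1$ is large enough, Ramsey's theorem gives a large monochromatic set of indices. If its color is 1, each corresponding point is separated from all the others, and we have a star. Otherwise each $P_i$ separates the earlier points from the later ones, and taking every second point gives a ladder. Hence $|Y_1|$ is bounded.

(c) A cube with $m$ points has $2^{m-1}-1$ separated partitions with two blocks.

For the converse we use a lemma of Natarajan (1989). Suppose that a family of maps from an $m$-set to $\{1,\dots,k\}$ has more than $(mk^2)^e$ members. Then there are more than $e$ points, each with two distinct labels, such that every choice of one of these labels for each point extends to a member of the family.

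Regard the separated partitions as such maps, and take $e=tk^2$. If there are more than $(mk^2)^e$ of them, then more than $t$ of these points have the same two labels, and they form a cube. So if cubes have at most $t$ points, there are at most $(|S|k^2)^{tk^2}$ partitions. □

These classes differ from one another and from the class of Theorem 3.4. Monomials with $r=n/4$ satisfy Theorem 3.4 but have unbounded matchings. Prefixes of binary strings, required to be disjoint, have infinite rank but no star or ladder with three points. Intervals with a positive threshold have unbounded ladders but no cube with three points.

## 7 Conclusion

We have proved the following.

- Concise and predictive clustering are efficiently solvable for all monotone objectives exactly when the language has finite breadth and finite rank.
- The rank is the optimal exponent for the number of clusters. The agglomerative algorithm attains it when started from seeds that do not depend on the objective.
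- For disjoint clusters, the rank determines the trade-off between time and the number of clusters, up to logarithmic factors in the exponent. Four forbidden patterns classify the problem in which no extra clusters are allowed.

These are criteria for languages, taken over all monotone objectives. The lower bounds use tightness functions built for the purpose, and a particular objective may be easier. It would be useful to have a corresponding classification when tightness is the minimum of a score over individual clusters.

The degree of the polynomial in Theorem 4.1 depends on the language and may be large. We have also assumed that a target covers the whole distribution. We do not know what criterion applies when it may leave a small fraction of outliers uncovered.

## References

Blanc, G., Koch, C., Strassle, C., & Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

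Cheng, C., Mock, D., & Rossmanith, P. (2026). On the impact of stability and the Helly property on the dominating set problem. arXiv:2607.17931.

Ekin, O., Hammer, P. L., & Kogan, A. (2000). Convexity and logical analysis of data. *Theoretical Computer Science, 244*.

Fabiański, G., Pilipczuk, M., Siebertz, S., & Toruńczyk, S. (2019). Progressive algorithms for domination and independence. *Proceedings of STACS*. arXiv:1811.06799.

Gärtner, B., & Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry, 25*.

Guillemot, S. (2023). Parameterized covering in semi-ladder-free hypergraphs. Preprint.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry, 2*.

Langerman, S., & Morin, P. (2005). Covering things with things. *Discrete & Computational Geometry, 33*.

Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Manuscript, University of California, Santa Cruz.

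Matoušek, J. (1995). Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences, 50*. (The combination of reweighting with ε-nets in Algorithm B follows Brönnimann, H., & Goodrich, M. T. (1995), Almost optimal set covers in finite VC-dimension, *Discrete & Computational Geometry, 14*.)

Michalski, R. S., & Stepp, R. E. (1983). Learning from observation: Conceptual clustering. In *Machine Learning: An Artificial Intelligence Approach*. Palo Alto, CA: Tioga.

Mishra, N., Oblinger, D., & Pitt, L. (2001). Sublinear time approximate clustering. *Proceedings of SODA*.

Mishra, N., Ron, D., & Swaminathan, R. (2004). A new conceptual clustering framework. *Machine Learning, 56*.

Morley, M. (1965). Categoricity in power. *Transactions of the American Mathematical Society, 114*.

Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning, 4*.

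Pitt, L., & Reinke, R. E. (1988). Criteria for polynomial-time (conceptual) clustering. *Machine Learning, 2*, 371–396.

Stadtländer, E., Horváth, T., & Wrobel, S. (2021). Learning weakly convex sets in metric spaces. arXiv:2105.06251.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *Proceedings of FOCS*.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134–1142.
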